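# Deadline Buffers and Approximation Algorithms for Chance-Constrained Insurance of Critical Paths Under Independent Risks

Claude

*Autonomous unpublished manuscript*

We study the chance-constrained task insurance problem of Shen, Smith, and Ahmed, which asks for the cheapest protection that keeps the probability of missing a project deadline $T$ at most $\epsilon\le 1/2$. We ask how far the deadline must be extended so that an efficient algorithm can approximate the optimal cost without exceeding $\epsilon$ at all. Delays are caused by independent, finitely supported risk sources.

Suppose that no source can lengthen a path by more than $\Delta$, a fixed multiple of $T$. Then a buffer of exactly $\Delta$ permits a constant-factor approximation for fractional insurance, and the factor tends to 1 as $\epsilon\to0$. A buffer of $\Delta+\delta T$ permits a factor $O(1/\delta)$ for binary insurance, for fixed $\delta\in(0,1]$. These algorithms are randomized and run in time polynomial in the input size and $1/\epsilon$. If the tasks themselves are independent, no bound on delays is needed: the deadline $(2+\delta)T$ permits a factor $O(1/\delta)$, in time polynomial in the input size and $\log(1/\epsilon)$.

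Under the randomized Almost-Exponential Time Hypothesis, both thresholds, the buffer $\Delta$ and the deadline $2T$, are exact. At any fixed fraction of either, even an almost-polynomial factor is unattainable. Our main tool is a tail inequality for maxima of sums of independent, bounded, nonnegative terms.

*Key words:* project management; chance-constrained programming; approximation algorithms; cutting planes; tail inequalities

## 1. Introduction

A project is commonly modeled as an acyclic network whose arcs are tasks and whose longest path determines the completion time. Shen et al. (2010) introduced the stochastic task insurance problem, in which a manager pays in advance to shorten the random durations of selected tasks. In its chance-constrained version, the project must finish by time $T$ with probability at least $1-\epsilon$. They solve sampled instances by cutting planes and then test whether the solutions meet the true risk level. Many do not, and the method has no polynomial bound on its running time. They name better upper bounding algorithms as a topic for further work. This paper asks when a feasible and provably inexpensive plan can be found efficiently.

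Some allowance in the deadline is needed even without uncertainty. The deterministic case is the discrete time-cost tradeoff problem, which is Unique-Games-hard to approximate within any constant (Svensson 2013). Skutella (1998) showed that extending the deadline to $(1+\delta)T$ permits a factor $1+1/\delta$. Such allowances are familiar to practitioners as project buffers (Goldratt 1997).

A chance constraint adds a second difficulty, namely choosing the scenarios in which to be late. Goyal and Ravi (2008) showed, for covering problems, that this choice encodes a dense subgraph problem. General approximation results therefore relax the risk. Swamy (2008) and Xie and Ahmed (2020) obtain, for fractional covering models, essentially $\alpha$ times the optimal cost at risk $\gamma\epsilon$, where $1/\alpha+1/\gamma=1$. This cost bound diverges as the risk approaches its prescribed level. Convex approximations (Nemirovski and Shapiro 2006) and sample approximations (Luedtke and Ahmed 2008) can preserve the risk level, but in general they do not bound the cost against the true optimum. Independence has been exploited for knapsack and bin packing constraints, notably by Kleinberg et al. (2000). A project network, however, imposes exponentially many overlapping constraints jointly.

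We show that when delays arise from independent sources, the second difficulty costs one delay's worth of time. Our contributions are threefold.

First, suppose that each source lengthens any path by at most $\Delta$, with $\Delta/T$ fixed. We prove that adding $\Delta$ to a deadline of order $T$ raises any lateness probability below $3/5$ to a fixed power greater than one, whatever the size of the network. This yields randomized constant-factor algorithms with no risk violation, in time polynomial in the input size and $1/\epsilon$. As $\epsilon\to0$, their guarantees approach those known for deterministic projects, namely optimality for fractional insurance and Skutella's factor for binary insurance, with the deadline shifted by $\Delta$.

Second, for independent tasks we remove the bound on delays and the dependence on $1/\epsilon$. Any fixed stretch of the deadline by more than 2 permits a constant factor, for all finitely supported distributions and all $\epsilon\le1/2$.

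Third, assuming the randomized Almost-Exponential Time Hypothesis, we prove that neither buffer can be reduced by a fixed fraction. For fractional insurance with bounded delays and small $\epsilon$, the best attainable factor thus falls from almost polynomial to almost 1 as the buffer reaches $\Delta$.

To our knowledge, no constant-factor guarantee at the exact risk level was previously known for general project networks. Our constants are large, so the results locate the boundary of tractability rather than supply a practical method.

We state the model and the theorems in §2. The algorithms are developed in §3 and the lower bounds in §4, and §5 concludes. The supporting propositions are proved in the appendices.

## 2. Problem Statement and Main Results

Let $G(\mathcal N,\mathcal A)$ be a directed acyclic network with topologically ordered nodes $0,\dots,n$ and with $m$ arcs, each lying on a path from $0$ to $n$. By a *path* we always mean a path from $0$ to $n$. Arc $a$ has insurance cost $c_a>0$, uninsured duration $d_a$, and insured duration $g_a\le d_a$. We write $w_a=d_a-g_a$.

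A scenario $\xi=(\xi_1,\dots,\xi_N)$ consists of independent *risk sources*, and
$$d_a=d_a^0+\sum_{i=1}^N d_a^i(\xi_i),\qquad g_a=g_a^0+\sum_{i=1}^N g_a^i(\xi_i),$$
where all terms are nonnegative. Each source is given by a finite table of outcomes, probabilities, and effects. All data and fixed parameters are rational. We distinguish two properties of an instance.

- It is **$\Delta$-bounded** if $\sum_{a\in P}\max\{d_a^i(\xi_i),g_a^i(\xi_i)\}\le\Delta$ for every path $P$, source $i\ge1$, and outcome $\xi_i$. A source may affect any number of tasks.
- It has **independent tasks** if there is one source per arc, affecting only that arc. The pairs $(d_a,g_a)$ are then independent and otherwise arbitrary.

An explicit list of scenarios, as used by Shen et al. (2010), is the case $N=1$. We take the deadline to be deterministic.

For $x\in[0,1]^m$, define the completion time and the risk of lateness by
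$$\psi(x,\xi)=\max_P\sum_{a\in P}(d_a-w_ax_a),\qquad R(x,t)=\Pr\{\psi(x,\xi)>t\}.$$
Both are nonincreasing in $x$. Given $T>0$ and $\epsilon\in(0,1/2]$, the problem is
$$\mathbf{CC}_\epsilon:\qquad \mathrm{OPT}=\min\{cx:\ x\in X,\ R(x,T)\le\epsilon\}.\tag{1}$$
The *binary* version has $X=\{0,1\}^m$, and the *fractional* version has $X=[0,1]^m$.

An **$(\alpha,B)$-approximation** returns, on every feasible instance, an $x\in X$ with
$$cx\le\alpha\,\mathrm{OPT}\qquad\text{and}\qquad R(x,T+B)\le\epsilon .$$
We call $B$ the *buffer*. A randomized algorithm must succeed with probability at least $2/3$. Ours can be made to succeed with probability $1-2^{-j}$ at an overhead polynomial in $j$.

For $K\ge2$, put
$$\kappa(K)=\frac1{4\lceil 200K^2\ln K\rceil}.$$

**Theorem 1.** *Fix $\lambda>0$, $\delta\in(0,1]$, and $\epsilon_0\in(0,1/2]$. Let $\kappa=\kappa(2+2/\lambda)$, and fix $\alpha>1/(1-\epsilon_0^{\kappa/2})$. For $\Delta$-bounded instances with $\Delta=\lambda T$ and $\epsilon\le\epsilon_0$, there are randomized algorithms, polynomial in the input size and $1/\epsilon$, that give*

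*(a) an $(\alpha,\Delta)$-approximation for the fractional version;*

*(b) an $(\alpha(1+1/\delta),\,\Delta+\delta T)$-approximation for the binary version.*

*If the tasks are also independent, then (b), and (a) with buffer $\Delta+\delta T$, can be achieved in time polynomial in the input size alone.*

Taking $\epsilon_0=1/2$ gives an $\alpha$ that depends only on $\lambda$. Taking $\epsilon_0$ small brings $\alpha$ arbitrarily close to 1.

**Theorem 2.** *There is an absolute constant $\alpha_0$ with the following property. For every fixed $\delta\in(0,1]$, instances with independent tasks admit a randomized $(\alpha_0,\,T+\delta T)$-approximation in the fractional version and a randomized $(\alpha_0/\delta,\,T+\delta T)$-approximation in the binary version. No bound on delays is required. The running time is polynomial in the input size, with $\epsilon$ written in binary.*

The lower bounds use the Almost-Exponential Time Hypothesis (Almost-ETH) of Manurangsi (2026) in its randomized form. It asserts that for no $\eta>0$ can a randomized algorithm decide 3SAT on $\nu$ variables in time $O(2^{\nu^{1-\eta}})$.

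**Theorem 3.** *Assume randomized Almost-ETH. Fix $\epsilon\in(0,1/2]$ and $\lambda>0$, and consider $\Delta$-bounded instances with $\Delta=\lambda T$.*

*(a) For fixed $\beta\in[0,\lambda)$ and $\eta\in(0,1)$, neither version has a randomized polynomial-time $(2^{(\log m)^{1-\eta}},\,\beta T)$-approximation. If $\lambda\le1$, this holds even for independent tasks.*

*(b) For a fixed integer $h\ge3$ and fixed $0\le\delta<\min\{\lambda,1\}/h$, the binary version has no randomized polynomial-time $(h-2,\,\Delta+\delta T)$-approximation. Here sources may affect several tasks.*

Under this hypothesis, and for fixed $\epsilon$ and $\lambda$, the threshold buffer for a constant factor is therefore $\Delta$ in general and $\min\{\Delta,T\}$ for independent tasks. For general sources, the best binary factor at buffer $\Delta+\delta T$ is $\Theta(1/\delta)$.

## 3. Approximation Algorithms

We first show that a buffer of $\Delta$ reduces the risk of every plan. We then find an inexpensive plan whose excess risk is small enough for the buffer to absorb.

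### 3.1. A Tail Inequality for One Delay

**Proposition 1.** *Let $\xi_1,\dots,\xi_N$ be independent and finitely supported, and let*
$$Z=\max_{P}\Big(b_P+\sum_{i=1}^N X_{i,P}(\xi_i)\Big),$$
*where $P$ ranges over any finite set, $b_P\ge0$, and $0\le X_{i,P}\le\Delta$ for some $\Delta>0$. Let $t\ge0$ and $K\ge2+t/\Delta$. If $\Pr\{Z>t\}\le3/5$, then*
$$\Pr\{Z>t+\Delta\}\le\Pr\{Z>t\}^{1+\kappa(K)}.\tag{2}$$

*Proof.* See Appendix A. □

The closest classical results are inequalities of the Hoffmann-Jørgensen (1974) type, which square the tail probability on passing from $t$ to $2t+\Delta$. Inequality (2) gains a power with the smallest shift for which this is possible.

**Example 1.** Suppose that $Z=t+\Delta$ with probability $p$ and $Z=t$ otherwise. No shift smaller than $\Delta$ reduces the tail at all. Next, let $Z$ be a sum of $j+2$ independent delays of size $\Delta$, each occurring with probability $p\to0$, and let $t=j\Delta$. The two tails in (2) have orders $p^{j+2}$ and $p^{j+1}$, so the exponent must depend on $t/\Delta$.

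We use Proposition 1 in the following form, where $\kappa=\kappa(K)$, $0<\epsilon_0\le1/2$, and $0\le r\le\epsilon_0$:
$$\Pr\{Z>t\}\le\epsilon_0^{-\kappa/2}\,r\quad\Longrightarrow\quad\Pr\{Z>t+\Delta\}\le r.\tag{3}$$
Indeed, the premise gives $\Pr\{Z>t\}\le r^{1-\kappa/2}\le3/5$, and $(1-\kappa/2)(1+\kappa)\ge1$.

### 3.2. Cutting-Plane Algorithm

Fix $\alpha,\gamma>1$ with $1/\alpha+1/\gamma<1$, and put $\sigma=(1-1/\alpha-1/\gamma)/4$. Given a risk level $r$, we seek a fractional plan with cost factor $\alpha$ and risk $\gamma r$. This is the tradeoff of Swamy (2008) and Xie and Ahmed (2020). We give a direct algorithm for it whose iteration count does not depend on $r$.

Let $T'\ge T$. A *$T'$-oracle* receives $z\in[0,1]^m$ and does one of two things.

- It *accepts*, in which case $R(z,T')\le\gamma r$.
- It *rejects* and then draws a scenario $\hat\xi$ with $\psi(z,\hat\xi)>T$. Given the rejection and the past, every event of probability at most $r$ contains $\hat\xi$ with probability at most $1/\gamma+\sigma$.

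After a rejection, let $P$ be a critical path for $(z,\hat\xi)$. Using the durations of $\hat\xi$, define
$$U=\{a\in P: z_a<1\},\qquad D=\sum_{a\in P}d_a-\sum_{a\in P\setminus U}w_a-T .$$
Because $P$ is late, $0\le\sum_{a\in U}w_az_a<D$. Every $x\in[0,1]^m$ that is on time in $\hat\xi$ satisfies
$$\sum_{a\in U}\frac{w_a}{D}\,x_a\ge1.\tag{4}$$
For binary $z$, this is the Benders cut (37) of Shen et al. (2010).

For a trial budget $C>0$, the algorithm keeps a vector of budget shares in
$$\mathcal S=\Big\{s\in\mathbb R^m:\ s_a\ge\sigma/m\ \ \forall a,\ \ \sum_a s_a\le1\Big\}.$$

*Step 1.* Set $s_a=1/m$ for all $a$.

*Step 2.* Set $z_a=\min\{1,\alpha Cs_a/c_a\}$ for all $a$, and call the oracle. If it accepts, return $z$.

*Step 3.* Otherwise, form (4). Set $v_a=Cw_a/(c_aD)$ for $a\in U$, and $v_a=0$ elsewhere. Replace $s$ by the Euclidean projection of $s+(2\sigma^3/m^2)v$ onto $\mathcal S$, and go to Step 2.

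**Proposition 2.** *Let $r\in[0,1)$, and let $\mathrm{OPT}_r$ be the fractional optimum at risk level $r$. Given $T'$-oracles, there is a randomized polynomial-time algorithm that returns either nothing or a plan $z$ with $R(z,T')\le\gamma r$. If the fractional problem at level $r$ is feasible, then with high probability it returns such a plan with $cz\le\alpha\,\mathrm{OPT}_r$.*

*Proof.* See Appendix B. □

**Proposition 3.** *For fixed $\gamma$ and $\sigma$, the following can be implemented with exponentially small failure probability:*

*(a) a $T$-oracle for $r>0$, in time polynomial in the input size and $1/r$;*

*(b) for independent tasks and fixed $\rho>0$, a $(1+\rho)T$-oracle for $r\ge0$, in polynomial time.*

*Proof.* See Appendix C. □

Part (b) adapts the reduction of acyclic network reliability to counting the words of an automaton (Amarilli et al. 2024, Feng and Guo 2024).

### 3.3. Bounded Delay Case

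To obtain binary plans, we use the threshold rounding of Skutella (1998). Given $z$, set $x_a=1$ if $z_a\ge\delta/(1+\delta)$, and $x_a=0$ otherwise. Then $1-x_a\le(1+\delta)(1-z_a)$. Because the duration of arc $a$ is $g_a+w_a(1-x_a)$, we have
$$cx\le(1+1/\delta)\,cz,\qquad \psi(x,\xi)\le(1+\delta)\psi(z,\xi)\quad\forall\xi.\tag{5}$$

*Proof of Theorem 1.* For each $x\in[0,1]^m$, the variable $\psi(x,\xi)$ has the form required by Proposition 1, with
$$X_{i,P}=\sum_{a\in P}\big((1-x_a)d_a^i+x_ag_a^i\big)\in[0,\Delta].$$
The value $K=2+2/\lambda$ is admissible for every $t\le2T$.

Choose a rational $\gamma\le\epsilon_0^{-\kappa/2}$ with $1/\alpha+1/\gamma<1$. Propositions 2 and 3(a) give a plan $z$ with $R(z,T)\le\gamma\epsilon$ whose cost is at most $\alpha$ times the fractional optimum. By (3), $R(z,T+\Delta)\le\epsilon$. This proves (a).

For (b), round $z$ by (5). Then $R(x,(1+\delta)T)\le\gamma\epsilon$, and (3) gives $R(x,(1+\delta)T+\Delta)\le\epsilon$. The cost bound follows because the fractional optimum is at most the binary one.

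For independent tasks, use Proposition 3(b) instead. In (a), take $\rho=\delta$ and apply (3) at $t=(1+\delta)T$. In (b), choose an admissible $\alpha'<\alpha$ and then $\delta'<\delta$ with $\alpha'(1+1/\delta')\le\alpha(1+1/\delta)$. Repeat the argument with $\alpha'$, $\delta'$, and the $\rho$ defined by $(1+\rho)(1+\delta')=1+\delta$. □

### 3.4. Unbounded Delay Case

Now let the tasks be independent and otherwise arbitrary. Say that a task *overruns* if its own duration exceeds $T$. Treating such exceptional values separately is an idea from stochastic packing (Kleinberg et al. 2000). Once overruns are conditioned away, Proposition 1 applies with $\Delta=T$.

The obstacle is that no buffer reduces the probability of a sufficiently long overrun, and overruns may use up almost all of $\epsilon$. We must control the *remaining* risk multiplicatively, however small it is.

For a plan $\ell$, let $H(\ell)$ be the event that no task overruns under $\ell$. The tasks remain independent given $H(\ell)$. We write $\vee$ for the componentwise maximum.

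**Proposition 4.** *Suppose that the tasks are independent, and fix an integer $k\ge1$. Given $C\ge0$, one can compute in polynomial time a plan $\ell\in[0,1]^m$ with $c\ell\le2(k+1)C$ and the following property. If $x^*\in[0,1]^m$ satisfies $cx^*\le C$ and $R(x^*,T)\le\epsilon$, then $\Pr H(\ell)\ge1-\epsilon$ and*
$$\Pr\{\psi(x^*\vee\ell,\xi)>T\mid H(\ell)\}\le\Big(1+\frac2k\Big)r_0,\qquad\text{where } r_0=1-\frac{1-\epsilon}{\Pr H(\ell)}.\tag{6}$$

*Proof.* See Appendix D. □

*Proof of Theorem 2.* Fix an integer $k\ge3$ with $(1+2/k)^2\le2^{\kappa(4)/2}$. For a trial budget $C$, compute $\ell$, and discard the trial if $\Pr H(\ell)<1-\epsilon$. Otherwise $0\le r_0\le\epsilon\le1/2$.

Apply Propositions 2 and 3(b) to the instance conditioned on $H(\ell)$, with
$$r=(1+2/k)r_0,\qquad\gamma=1+2/k,\qquad\alpha=k,\qquad\rho=\delta .$$
These parameters satisfy $1/\alpha+1/\gamma<1$. If a plan $z$ is returned, set $x=z\vee\ell$.

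Given $H(\ell)$, all durations under $x$ lie in $[0,T]$, and the probability of exceeding $(1+\delta)T$ is at most $(1+2/k)^2r_0$. Apply (3) with $\Delta=T$, $K=4$, and $\epsilon_0=1/2$. The conditional probability of exceeding $(2+\delta)T$ is at most $r_0$, and hence
$$\Pr\{\psi(x,\xi)\le(2+\delta)T\}\ge(1-r_0)\Pr H(\ell)=1-\epsilon .$$
Thus every plan produced meets the risk level, whatever the trial budget.

Let $x^*$ be an optimal fractional plan. As in Appendix B, polynomially many trials include one with $cx^*\le C\le2cx^*$. In that trial, (6) shows that $x^*\vee\ell$ is feasible at level $r$ for the conditioned instance, at cost at most $(2k+3)C$. With high probability, the trial therefore produces a plan with $cx\le(k(2k+3)+2k+2)C$. Returning the cheapest plan found proves the fractional statement.

For the binary statement, run this algorithm with $\delta/4$ and round by (5) with $\delta/4$. The deadline becomes $(1+\delta/4)(2+\delta/4)T\le(2+\delta)T$, and the cost grows by a factor of at most $5/\delta$. □

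## 4. Lower Bounds

We follow Goyal and Ravi (2008) in reducing from a dense subgraph problem. The density of a graph is the fraction of its vertex pairs that are edges.

Manurangsi (2026, Theorem 1) proves the following under Almost-ETH, for every fixed $\eta'\in(0,1)$. Given a graph $(V,E)$ on $\nu$ vertices and an integer $k$, no polynomial-time algorithm distinguishes these cases:

- *Yes:* the graph contains a clique on $k$ vertices.
- *No:* every subgraph on $k$ vertices has density at most $\zeta=2^{-(\log\nu)^{1-\eta'}}$.

His reduction is deterministic, so the randomized hypothesis excludes randomized algorithms. We may assume that $k\ge2$, that $|E|\ge\binom k2$, and that $\nu$ is large.

Let each edge *fire* independently with probability $q=\epsilon/|E|$. Let one extra source fire with probability $q_0\in[0,\epsilon]$, defined by
$$(1-q_0)(1-q)^{|E|-\binom k2}=1-\epsilon .$$
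For $U\subseteq V$, let $F(U)$ be the event that the extra source fires or that some edge not contained in $U$ fires. If $U$ is a $k$-clique, then $\Pr F(U)=\epsilon$.

In the No case, averaging over $k$-subsets shows that every set of at least $k$ vertices has density at most $\zeta$. If $2\zeta L^2<1$, a set of at most $Lk$ vertices therefore spans fewer than $\binom k2$ edges. In that case,
$$|U|\le Lk\quad\Longrightarrow\quad\Pr F(U)\ge1-(1-\epsilon)(1-q)\ge\epsilon+q/2.\tag{7}$$

Let $\Gamma$ be a network of parallel arcs, one for each vertex and one extra arc, all with base durations zero. A firing edge adds $\Delta$ to the uninsured durations of the arcs of its two endpoints. The extra source adds $\Delta$ to both durations of the extra arc. This network is $\Delta$-bounded. Below, arcs have unit cost unless stated otherwise, and insuring all arcs is always feasible.

### 4.1. Buffers Below One Delay

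*Proof of Theorem 3(a).* Place $\Gamma$ in series with an arc of fixed duration $T$. In the Yes case, insuring a $k$-clique $U$ makes the project late only on $F(U)$. Hence $\mathrm{OPT}\le k$.

In the No case, let $\alpha=2^{(\log m)^{1-\eta}}$ and consider any $x\in[0,1]^m$ with $cx\le\alpha k$. Put $\theta=1-\beta/\lambda>0$ and $U=\{v\in V:x_v\ge\theta\}$, so that $|U|\le(\alpha/\theta)k$. On $F(U)$, some path is longer than
$$T+(1-\theta)\Delta=T+\beta T.$$
Take $\eta'=\eta/2$. Because $m=O(\nu^2)$, we have $2\zeta(\alpha/\theta)^2<1$ for large $\nu$. By (7), $R(x,T+\beta T)>\epsilon$. Comparing the cost of an $(\alpha,\beta T)$-approximation with $\alpha k$ would thus distinguish the two cases.

For $\lambda\le1$, we can use independent tasks instead. Create a node for each edge and each vertex of the graph, together with the following arcs.

- For $e\in E$, an arc $(0,e)$ has $d=g=\Delta$ if $e$ fires, and $d=g=0$ otherwise.
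- Arcs $(e,v)$ for $v\in e$, and arcs $(0,v)$ for $v\in V$, have duration zero.
- For $v\in V$, an arc $(v,n)$ has $d=T$ and $g=T-\Delta$. Its decision variable is $x_v$.
- An arc $(0,n)$ has $d=g=T+\Delta$ if the extra source fires, and $d=g=T$ otherwise.

The path through a firing edge $e$ and its endpoint $v$ has length $T+(1-x_v)\Delta$. Paths on which no source fires have length at most $T$. Both cases of the argument therefore apply unchanged. □

### 4.2. Buffers Slightly Above One Delay

We use the following consequence of Dinur et al. (2005). For each $h\ge3$, every problem in NP reduces in polynomial time to a gap problem on $h$-uniform hypergraphs with positive vertex weights. In its Yes case, some vertex cover has weight at most a given $\tau>0$. In its No case, every vertex cover has weight at least $(h-3/2)\tau$.

*Proof of Theorem 3(b).* Apply this reduction to the question of whether $(V,E)$ has a $k$-clique. Let $f$ be the number of hyperedges, and put
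$$\Delta'=\min\{\Delta,T\},\qquad J=4hf\lceil2/q\rceil .$$

Build $J$ parallel chains. Each chain has one arc for each hypergraph vertex, with cost equal to its weight and with base durations zero. Each chain also has its own source, which picks a uniformly random hyperedge and adds $\Delta'/h$ to the uninsured durations of its $h$ arcs.

Place this network in series with $\Gamma$ and with an arc of fixed duration $T-(h-1)\Delta'/h$. Give the vertex arcs of $\Gamma$ the cost $J\tau/(4hk)$. The resulting instance is $\Delta$-bounded.

In the Yes case, insure a minimum cover in every chain and a $k$-clique in $\Gamma$. Every chain then has length at most $(h-1)\Delta'/h$, so the risk is at most $\epsilon$. Thus $\mathrm{OPT}\le(1+1/(4h))J\tau$, and
$$(h-2)\,\mathrm{OPT}\le(h-7/4)J\tau .$$

In the No case, consider a binary plan of cost at most $(h-7/4)J\tau$. The fraction of chains in which it insures a cover is at most $(h-7/4)/(h-3/2)\le1-1/(4h)$. Hence some chain has length $\Delta'$, except with probability at most
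$$(1-1/f)^{J/(4h)}\le e^{-2/q}<q/2.$$
The plan insures at most $4h^2k$ vertex arcs of $\Gamma$. By (7), with $\eta'=1/2$, the length of $\Gamma$ is at least $\Delta$ with probability at least $\epsilon+q/2$.

Both events occur together with probability greater than $\epsilon$. The completion time is then at least $T+\Delta+\Delta'/h>T+\Delta+\delta T$. An $(h-2,\Delta+\delta T)$-approximation would therefore distinguish the two cases. □

## 5. Conclusion

With independent risk sources of bounded effect, a buffer of one worst delay allows the risk level of fractional task insurance to be met exactly, at a constant multiple of the optimal cost. Binary insurance needs an arbitrarily small fixed fraction of $T$ in addition. With independent tasks, any fixed stretch of the deadline above 2 suffices regardless of the size of the delays. Under randomized Almost-ETH, these thresholds are exact.

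Three questions remain open. The best exponent gain in Proposition 1 lies between the orders $1/(K^2\log K)$ and $1/K$, and improving it would reduce our constants. We have not removed the dependence on $1/\epsilon$ when sources affect several tasks. Finally, our $\Omega(1/\delta)$ lower bound uses such sources, and we have not proved it for independent tasks.

## Appendix A. Proof of Proposition 1

We use two published inequalities. Write $\phi(u)=u\ln(1/u)$, with $\phi(0)=0$.

*Subadditivity of entropy* (Boucheron et al. 2013, Theorem 4.10, applied to an indicator). If an event $A$ is determined by independent blocks $Y_1,\dots,Y_M$, then
$$\phi(\Pr A)\le\sum_{j=1}^M\mathbb E\,\phi\big(\Pr\{A\mid Y_l,\ l\ne j\}\big).$$

*The van den Berg–Kesten–Reimer inequality* (Reimer 2000). In a finite product probability space, a set of coordinates *certifies* an event $B$ at a point if all points agreeing with it on those coordinates lie in $B$. The points at which two disjoint sets each certify $B$ have total probability at most $(\Pr B)^2$.

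Let $A=\{Z>t+\Delta\}$ and $B=\{Z>t\}$, with probabilities $p_A\le p_B\le3/5$. We may assume that $p_A>0$. Put
$$M=\lceil200K^2\ln K\rceil,\qquad\omega=2K^2/M^2 .$$
Let $S$ contain each source independently with probability $1/M$, independently of $\xi$.

**Witnesses.** For each $\xi\in A$, fix a maximizing $P$ and write $e_i=X_{i,P}(\xi_i)$. Fix an inclusion-minimal set $I$ of sources with
$$b_P+\sum_{i\in I}e_i>t+\Delta.$$
By minimality, $\sum_{i\in I}e_i\le t+2\Delta\le K\Delta$. Split $S\cap I$ into
$$I_1=\{i\in S\cap I:e_i>\Delta/2\},\qquad I_2=(S\cap I)\setminus I_1 .$$
Call $(\xi,S)$ *good* if the $e_i$ sum to at most $\Delta$ on each of $I_1$ and $I_2$. Call it *bad* otherwise.

Let $Q$ be the sum of $e_ie_j$ over ordered pairs of distinct $i,j\in S\cap I$. If the sum on $I_1$ exceeds $\Delta$, then $|I_1|\ge2$ and $Q>\Delta^2/2$. If the sum $y$ on $I_2$ exceeds $\Delta$, then $Q\ge y^2-y\Delta/2>\Delta^2/2$. Since $\mathbb E[Q\mid\xi]\le K^2\Delta^2/M^2$, Markov's inequality gives
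$$\Pr\{\xi\in A,\ (\xi,S)\text{ bad}\}\le\omega p_A.\tag{A1}$$

**Conditioning.** Condition on $S$ and on the sources outside $S$. Define three conditional probabilities:

- $u$, that $\xi\in A$ and $(\xi,S)$ is good;
- $u'$, that $\xi\in A$ and $(\xi,S)$ is bad;
- $v$, that $\xi\in B$.

Then $\mathbb E(u+u')=p_A$ and $\mathbb Ev=p_B$, and (A1) gives $\mathbb Eu'\le\omega p_A$.

Consider a good pair. Keep the sources outside $S$ and those in $I_1$ fixed, and change the others arbitrarily. The witness sum loses at most the contribution of $I_2$, which is at most $\Delta$, so it still exceeds $t$. Thus $I_1$ certifies $B$ in the conditional product space. By the same argument, so does the disjoint set $I_2$. Reimer's inequality gives
$$u\le v^2.\tag{A2}$$

**Entropy.** Assign the sources independently and uniformly to $M$ blocks. Each block has the distribution of $S$. Apply subadditivity of entropy, average over the assignment, and use $\phi(u+u')\le\phi(u)+\phi(u')$. We obtain
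$$\phi(p_A)\le M\big(\mathbb E\phi(u)+\mathbb E\phi(u')\big).\tag{A3}$$

For $u>0$, inequality (A2) and $\ln y\le y-1$ yield
$$\phi(u)\le2u\ln\frac vu\le2u\ln\frac{p_B}{p_A}+2\Big(\frac{p_A}{p_B}\,v-u\Big).$$
The final bound also holds when $u=0$. Taking expectations gives
$$\mathbb E\phi(u)\le2p_A\ln(p_B/p_A)+2\omega p_A .$$
Because $\phi$ is concave, and increasing on $[0,1/e]$, we also have $\mathbb E\phi(u')\le\phi(\omega p_A)$. Substituting both bounds into (A3) and dividing by $p_A$ gives
$$(1-M\omega)\ln\frac1{p_A}\le2M\ln\frac{p_B}{p_A}+M\omega\Big(2+\ln\frac1\omega\Big).\tag{A4}$$

**Constants.** Since $K\ge2$, we have $M\omega\le1/(100\ln K)<0.015$. Also $M/K\le201K^2\le K^{10}$, so $1/\omega\le K^{20}$ and $2+\ln(1/\omega)\le23\ln K$.

The last term of (A4) is therefore at most $0.23$. Because $\ln(1/p_A)\ge\ln(5/3)>1/2$, that term is at most $0.46\ln(1/p_A)$. It follows that
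$$\ln\frac{p_B}{p_A}\ge\frac1{4M}\ln\frac1{p_A}\ge\frac1{4M}\ln\frac1{p_B},$$
which is (2). □

## Appendix B. Proof of Proposition 2

Any plan returned in Step 2 has $cz\le\alpha C$ and $R(z,T')\le\gamma r$. Suppose that some $x^*\in[0,1]^m$ has $cx^*\le C$ and $R(x^*,T)\le r$. Define $s^*\in\mathcal S$ by
$$s_a^*=(1-\sigma)c_ax_a^*/C+\sigma/m .$$

Consider one execution of Step 3. Because $z_a=\alpha Cs_a/c_a$ on $U$,
$$v\cdot s=\frac1{\alpha D}\sum_{a\in U}w_az_a<\frac1\alpha .$$
Since $v\ge0$ and $s_a\ge\sigma/m$, this implies $\|v\|_2\le m/\sigma$.

The plan $x^*$ is on time in $\hat\xi$ with probability at least $1-1/\gamma-\sigma$. When it is, (4) gives $v\cdot s^*\ge1-\sigma$. Otherwise $v\cdot s^*\ge0$. Conditionally on the past, therefore,
$$\mathbb E[v\cdot(s^*-s)]\ge(1-\sigma)(1-1/\gamma-\sigma)-1/\alpha\ge2\sigma .$$

Projection onto $\mathcal S$ does not increase the distance to $s^*$. With step length $\theta=2\sigma^3/m^2$, the expected decrease of $\|s-s^*\|_2^2$ is at least
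$$4\theta\sigma-\theta^2m^2/\sigma^2=4\sigma^4/m^2 .$$
The initial squared distance is at most 2. Step 3 is thus executed at most $m^2/(2\sigma^4)$ times in expectation. A run that is allowed $\lceil m^2/\sigma^4\rceil$ executions succeeds with probability at least $1/2$, and repetition amplifies this probability.

The projection of a point $y$ has coordinates $\max\{\sigma/m,y_a-\mu\}$, for a $\mu\ge0$ found by sorting. The vector $v$ has bit length polynomial in that of the data and $C$. Each iteration multiplies the common denominator of $s$ by at most that of $\theta v$ times an integer at most $m$. Hence all numbers have polynomial length.

It remains to choose $C$. If $\mathrm{OPT}_r=0$, the oracle must accept $z=0$. Otherwise the event $\{\psi(0,\xi)>T\}$, of probability at most $r$, would contain $\hat\xi$ with certainty. We test $z=0$ first.

Now suppose that $\mathrm{OPT}_r>0$. Scale $T$ and the duration data to integers, and let $W\ge1$ bound all values of $w_a$. Since the plan $0$ is infeasible, some scenario is late under $0$ and on time under an optimal $x^*$. In that scenario $\sum_aw_ax_a^*\ge1$. Consequently,
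$$\frac{\min_a c_a}{W}\le\mathrm{OPT}_r\le\sum_ac_a .$$
For fixed $\eta>0$, a geometric grid of polynomial size contains a $C$ with $\mathrm{OPT}_r\le C\le(1+\eta)\mathrm{OPT}_r$. Choose $\eta$ so that $(1+\eta)/\alpha+1/\gamma<1$. Run Steps 1–3 at every grid value, with $\alpha/(1+\eta)$ in place of $\alpha$ and the corresponding $\sigma$. Return the cheapest accepted plan. □

## Appendix C. Proof of Proposition 3

In both parts, repetition makes each estimate accurate except with exponentially small probability. We analyze the process in which every inaccurate estimate is replaced by the exact value. It coincides with the actual process except with exponentially small probability.

**(a)** By the Chernoff bound, polynomially many samples in $1/r$ suffice to conclude correctly either that $R(z,T)\le\gamma r$ or that $R(z,T)\ge\gamma r/(1+\sigma)$. Accept in the first case. In the second, draw fresh scenarios until one is late, which takes $O(1/r)$ draws in expectation. An event of probability at most $r$ contains that scenario with probability at most $r/R(z,T)\le1/\gamma+\sigma$.

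**(b)** Round every duration under $z$ down to a multiple of $\rho T/m$. Let $E$ be the event that the rounded completion time exceeds $T$. Then
$$\{\psi(z,\xi)>(1+\rho)T\}\subseteq E\subseteq\{\psi(z,\xi)>T\}.$$

Arenas et al. (2021) give a fully polynomial randomized approximation scheme for the number of words of a given length, written in unary, that a nondeterministic finite automaton accepts. We express $\Pr E$ as such a count.

List the arcs in order of their tails, so that the arcs of each path appear in path order. Let $Q_a$ be a common denominator of the outcome probabilities of arc $a$. Partition the integers in $[0,Q_a)$ into intervals with sizes proportional to those probabilities. A word consists of one such integer per arc, in fixed-length binary.

A deterministic automaton of polynomial size decodes the interval and rejects integers that are out of range. It needs to remember the bits read only while they form a prefix of an interval endpoint.

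Our automaton also stores a current node and an accumulated length in units of $\rho T/m$, capped at $\lfloor m/\rho\rfloor+1$. Both start at $0$. After decoding an arc, it may skip that arc, or traverse it if its tail is the current node. It accepts if it ends at node $n$ with the cap reached.

This automaton has polynomial size and accepts exactly $(\Pr E)\prod_aQ_a$ words. We can thus estimate $\Pr E$ within a factor $1+\eta$, also after fixing the outcomes of any set of arcs.

Choose $\eta$ of order $\sigma/m$ with $(1+\eta)^{2m+2}\le1+\sigma$. Accept if the estimate is at most $\gamma r/(1+\eta)$. In that case $R(z,(1+\rho)T)\le\Pr E\le\gamma r$.

Otherwise $\Pr E>\gamma r/(1+\eta)^2$. Following Jerrum et al. (1986), draw the outcomes one arc at a time. Weight each outcome by its probability times the estimated probability of $E$ given that outcome and the earlier choices. The resulting scenario lies in $E$, and its distribution is pointwise at most $(1+\eta)^{2m}$ times the conditional distribution given $E$. An event of probability at most $r$ therefore contains it with probability at most $(1+\eta)^{2m+2}/\gamma\le1/\gamma+\sigma$. □

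## Appendix D. Proof of Proposition 4

Let $\pi_a(y)=\Pr\{d_a-w_ay\le T\}$, which is nondecreasing in $y$. Then
$$\pi(x):=\Pr H(x)=\prod_a\pi_a(x_a).$$
Every arc lies on a path, so a project that is on time has no overrun. Hence $\pi(x^*)\ge1-\epsilon$.

Let $\mathcal Y$ consist of the vectors
$$y_a=\min\{1,\ j_aC/(mc_a)\},\qquad j_a\in\mathbb Z_{\ge0},\quad\sum_aj_a\le2m .$$
Each costs at most $2C$. Some member of $\mathcal Y$ dominates $x^*$. For $C>0$, take $j_a=\lceil mc_ax_a^*/C\rceil$; for $C=0$, we have $x^*=0$.

Set $\ell^0=0$ and $\ell^{j+1}=\ell^j\vee y$, where $y\in\mathcal Y$ maximizes $\pi(\ell^j\vee y)$. The objective is a product over arcs, so dynamic programming over the $2m$ units finds $y$ exactly in polynomial time. Return $\ell=\ell^{k+1}$, which costs at most $2(k+1)C$.

Write $u_j=\pi(\ell^j)$. By domination, $u_1\ge1-\epsilon$, and the $u_j$ are nondecreasing. For $j\ge1$, the ratio
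$$\rho_j=\frac{u_{j+1}}{u_j}=\max_{y\in\mathcal Y}\prod_a\max\Big\{1,\frac{\pi_a(y_a)}{\pi_a(\ell_a^j)}\Big\}$$
is nonincreasing in $j$, because $\ell^j$ is nondecreasing. With $u=u_{k+1}$, it follows that $u\ge(1-\epsilon)\rho_{k+1}^k$. Since $0\le r_0\le1/2$,
$$\rho_{k+1}\le(1-r_0)^{-1/k}\le(1+2r_0)^{1/k}\le1+2r_0/k.\tag{D1}$$

Let $\tilde x=x^*\vee\ell$, and let $\tilde r$ be the conditional risk in (6). We have $H(\ell)\subseteq H(\tilde x)$, and domination gives $\pi(\tilde x)\le u\rho_{k+1}$. The plan $\tilde x$ is on time with probability at least $1-\epsilon$, and only within $H(\tilde x)$. Splitting this event according to whether $H(\ell)$ occurs gives
$$1-\epsilon\le u(1-\tilde r)+u(\rho_{k+1}-1).$$
Dividing by $u$ and using (D1), we obtain $\tilde r\le r_0+\rho_{k+1}-1\le(1+2/k)r_0$. □
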